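# The cost of solving vector minimization problems with diagonal subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a weak Pareto point of $m$ convex Lipschitz functions on a compact convex set is an Equilibrium Problem. Its diagonal subgradients are the convex combinations of subgradients of the objectives. We ask how many of them are needed when the method has no say in which one it receives. All queries are made at feasible points, and the objectives may also be evaluated, a number of times that does not depend on the dimension. For fixed $m\ge2$ we prove that, in the worst case over all dimensions, $\Theta(\varepsilon^{-(m+3)/2})$ diagonal subgradients are necessary and sufficient to reach accuracy $\varepsilon$ with constant probability. The upper bound, which counts oracle calls and not arithmetic operations, comes from a projected subgradient method with many copies of the iterate. The lower bound holds for all randomized methods.

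**Mathematical subject classification:** Primary: 90C33; Secondary: 90C29, 90C60.

**Key words:** Equilibrium problem, Diagonal subgradient, Vector minimization, Oracle complexity.

## 1 Introduction

Consider a nonempty compact convex set $C\subset\mathbb R^n$ and a bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ that vanishes on the diagonal and is convex in its second argument. The *Equilibrium Problem* $EP(f,C)$ asks for a point $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We denote its solution set by $S(f,C)$, put

$$\operatorname{Gap}(x)=-\min_{y\in C}f(x,y)\ \ge 0 ,$$

and call $x\in C$ an *$\varepsilon$-solution* if $\operatorname{Gap}(x)\le\varepsilon$.

The Inexact Projected Subgradient Method (IPSM) of Santos and Scheimberg [18] takes, at each iterate $x$, an arbitrary element of the diagonal subdifferential $\partial_2f(x,x)$, that is, of the subdifferential of $f(x,\cdot)$ at $x$. Its analysis rests on the assumption

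**A2.** $f(y,x^*)\le0$ for all $x^*\in S(f,C)$ and $y\in C$.

Among the problems that motivate [18] is vector minimization (see also [4]). Given convex functions $\varphi_1,\dots,\varphi_m$, it corresponds to

$$f(x,y)=\max_{i}\,[\varphi_i(y)-\varphi_i(x)],\qquad \partial_2f(x,x)=\operatorname{conv}\bigcup_i\partial\varphi_i(x). \tag{1}$$

Here $S(f,C)$ is the set of weak Pareto points, and $\operatorname{Gap}$ is the merit function of [19]. The bifunction (1) satisfies the triangle inequality

$$f(x,z)\le f(x,y)+f(y,z), \tag{2}$$

which was studied in [2] and is used in [18] together with A2. But (1) satisfies A2 only if all the objectives have the same minimizers, and otherwise IPSM may stay away from $S(f,C)$ forever (Section 2).

This raises a question: *can vector minimization problems be solved from diagonal subgradients, and at what cost?* A method that could choose its subgradients would minimize $\varphi_1$ alone, with $O(\varepsilon^{-2})$ calls. The difficulty is that the oracle chooses the combination in (1), and may change it from point to point.

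To make the question precise, let $\mathcal V_m$ be the class of problems (1), in all dimensions $n$, in which $\operatorname{diam}C\le1$ and each $\varphi_i:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz. For diameter $D$ and Lipschitz constant $L$, replace $\varepsilon$ by $\varepsilon/(LD)$ throughout. A *method* is a measurable, possibly randomized, procedure that knows $m$, $\varepsilon$ and $C$ and makes calls of two kinds at points $x\in C$:

- a *value call* returns $(\varphi_1(x),\dots,\varphi_m(x))$;
- a *subgradient call* returns an element of $\partial_2f(x,x)$ chosen by the oracle.

**Theorem 1.1.** *Let $m\ge2$. There are positive constants $c_m,C_m,\varepsilon_m$ such that the following assertions hold for $0<\varepsilon\le\varepsilon_m$.*

(i) *There is a deterministic method which, for every problem in $\mathcal V_m$ and every oracle, makes at most $C_m\varepsilon^{-(m+3)/2}$ subgradient calls and at most $\varepsilon^{-C_m}$ value calls. The points of its subgradient calls have mean gap at most $\varepsilon/10$. In particular, one of them drawn at random is an $\varepsilon$-solution with probability at least $9/10$.*

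(ii) *For every integer $Q$ there is a dimension $n$ with the following property. Let $C\subset\mathbb R^n$ be a ball of diameter $1$. Consider a method that makes at most $Q$ calls, of which at most $c_m\varepsilon^{-(m+3)/2}$ are subgradient calls. Then there are a problem in $\mathcal V_m$ on $C$ and an oracle for which, with probability at least $9/10$, neither the output nor any query point is an $\varepsilon$-solution.*

Thus two objectives cost $\varepsilon^{-5/2}$, three cost $\varepsilon^{-3}$, and each further objective costs another factor $\varepsilon^{-1/2}$. For $m=1$ the exponent would be the classical one of [16].

Later diagonal subgradient methods, such as those in [9, 15], keep some form of generalized monotonicity. Methods and complexity bounds for multiobjective optimization, such as those in [1, 11, 17], have access to a gradient or subgradient of each objective. For general fixed point problems the worst-case cost is exponential in $n$ [14]. We know of no earlier dimension-independent upper bound for the present oracle, and of no lower bound beyond $\varepsilon^{-2}$.

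Our algorithm borrows the fixed point device of swap regret minimization [3, 12]. The closest work is that of Fishelson et al. [10], who combine this device with polytope approximation. They obtain average swap regret $\varepsilon$ in $\tilde O(\varepsilon^{-(d+3)/2})$ rounds, for linear losses and mixed actions on a known convex set of dimension $d$. In our problem $n$ is unbounded, the convex set to be approximated is unknown, and the guarantee concerns single points. The lower bound uses the maximum-of-coordinates function of [16], the idea from [14] of forcing a method along a long path, and the random rotations of [7, 20]. The path resembles the valley of Nesterov's Chebyshev–Rosenbrock function [13]. The new ingredient is a mechanism that lets only $m$ convex functions force the solution of a full nonsmooth minimization problem at every stage of the path.

Section 2 collects preliminary facts. The algorithm and part (i) are in Section 3, and part (ii) is proved in Section 4. Section 5 contains final comments.

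## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_N$ for the unit simplex of $\mathbb R^N$, and $a_+=\max\{a,0\}$. As in [18], $g\in\partial_2^\delta f(x,x)$ means that $f(x,y)+\delta\ge\langle g,y-x\rangle$ for all $y\in\mathbb R^n$. If $f(x,\cdot)$ is $1$-Lipschitz, every such $g$ has $\|g\|\le1$.

**Proposition 2.1.** *The bifunction (1) satisfies A2 if and only if all the $\varphi_i$ have the same set of minimizers on $C$.*

**Proof.** A point $x^*$ satisfies $f(y,x^*)\le0$ for all $y\in C$ exactly when it minimizes every $\varphi_i$. A minimizer of any one $\varphi_i$ belongs to $S(f,C)$, so under A2 it minimizes all of them. Conversely, let $X$ be the common set of minimizers. A point outside $X$ is worse in every objective than the points of $X$. Hence $S(f,C)=X$ and A2 holds. □

**Example 2.2.** Let $C=[-1,1]^3$, and let the two objectives be $\frac12\sum_{j=1}^3 j\,(x_j\mp1)^2$. Then $S(f,C)$ is the diagonal of the cube, and $\partial_2f(x,x)$ consists of the vectors with coordinates $j(x_j-\sigma)$, where $|\sigma|\le1$. These vectors have norm less than $8$. So the admissible parameters $\rho_k=8$, $\beta_k=1/(k+1)$ of [18] give the steplengths $\alpha_k=1/(8k+8)$.

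Let the oracle choose $\sigma=\sin t_k$, where $t_k=\sum_{l<k}\alpha_l$. The exact IPSM becomes

$$x_j^{k+1}=(1-j\alpha_k)x^k_j+j\alpha_k\sin t_k .$$

The function $u_j(t)=j(j\sin t-\cos t)/(j^2+1)$ solves $u_j'=j(\sin t-u_j)$. Therefore $e_k=x^k_j-u_j(t_k)$ satisfies $e_{k+1}=(1-j\alpha_k)e_k+O(\alpha_k^2)$, and $e_k\to0$. The iterates approach the ellipse

$$\left(\tfrac12,\tfrac45,\tfrac9{10}\right)\sin t-\left(\tfrac12,\tfrac25,\tfrac3{10}\right)\cos t .$$

These two vectors and $(1,1,1)$ are linearly independent, so no cluster point is a solution.

The next lemma is the usual estimate for an inexact projection.

**Lemma 2.3.** *Let $z,z^+\in C$, $a\in\mathbb R^n$ and $\xi\ge0$ satisfy $\langle a+z^+-z,\,y-z^+\rangle\ge-\xi$ for all $y\in C$. Then*

$$2\langle a,z-y\rangle\le\|z-y\|^2-\|z^+-y\|^2+\|a\|^2+2\xi\qquad\forall\,y\in C .$$

**Proof.** We have

$$\begin{aligned}\|z^+-y\|^2&=\|z-y\|^2-\|z^+-z\|^2+2\langle z-z^+,y-z^+\rangle\\&\le\|z-y\|^2+2\langle a,y-z\rangle+2\langle a,z-z^+\rangle-\|z^+-z\|^2+2\xi ,\end{aligned}$$

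and $2\langle a,z-z^+\rangle-\|z^+-z\|^2\le\|a\|^2$. □

We also use two classical theorems on the nonempty compact convex subsets of $[-1,1]^m$, for fixed $m\ge2$. In the Hausdorff metric, this family has an $\eta$-net with $\exp O(\eta^{-(m-1)/2})$ elements [5]. Moreover, each member is within distance $\eta$ of a polytope with $O(\eta^{-(m-1)/2})$ vertices [6]. Applying the second theorem to each element of the net gives the following statement.

**Lemma 2.4.** *For $m\ge2$ there is a constant $A_m$ with the following property. For $0<\eta\le1$ there are integers $N,J$ with*

$$N\le A_m\eta^{-(m-1)/2},\qquad \ln J\le A_m\eta^{-(m-1)/2},$$

*and points $c^p_v\in\mathbb R^m$, $p\le J$, $v\le N$, such that every nonempty compact convex subset of $[-1,1]^m$ is within Hausdorff distance $\eta$ of $\operatorname{conv}\{c^p_1,\dots,c^p_N\}$ for some $p$.*

## 3 The algorithm and its convergence analysis

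In this section $\operatorname{diam}C\le1$, and $f(x,\cdot)$ is convex and $1$-Lipschitz for every $x\in C$. Fix continuous *weight maps* $w^1,\dots,w^J:C\to\Delta_N$, a number of iterations $T$, and tolerances $\tau>0$ and $\delta_k,\xi_k\ge0$. Set

$$\alpha=\sqrt{N/T},\qquad\gamma=\sqrt{2(\ln J)/T}.$$

### 3.1 The Multi-copy Projected Subgradient Method (MPSM)

**Step 0:** Choose $\bar x\in C$. Put $z^0_{p,v}=\bar x$ and $\pi^0_p=1/J$ for all $p\le J$, $v\le N$. Perform Steps 1–3 for $k=0,\dots,T-1$.

**Step 1:** Define $Z^k_p(x)=\sum_v w^p_v(x)z^k_{p,v}$ and $Z^k=\sum_p\pi^k_pZ^k_p$. Find $x^k\in C$ with $\|x^k-Z^k(x^k)\|\le\tau$.

**Step 2:** Receive any $g^k\in\partial_2^{\delta_k}f(x^k,x^k)$.

**Step 3:** For all $p,v$, compute $z^{k+1}_{p,v}\in C$ such that

$$\big\langle\alpha w^p_v(x^k)g^k+z^{k+1}_{p,v}-z^k_{p,v},\ y-z^{k+1}_{p,v}\big\rangle\ge-\xi_kw^p_v(x^k)\qquad\forall\,y\in C .$$

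Put $\ell^k_p=\langle g^k,Z^k_p(x^k)-x^k\rangle$, and let $\pi^{k+1}\in\Delta_J$ be proportional to $(\pi^k_pe^{-\gamma\ell^k_p})_p$.

The point required in Step 1 exists by Brouwer's theorem. For $J=N=1$ one may take $x^k=z^k_{1,1}$, which gives IPSM with a constant steplength.

### 3.2 Convergence analysis

Assumption A2 provides one comparison point that serves for every iterate. We let the comparison point depend on the iterate through one of the weight maps.

**B($\eta$).** There are $p\le J$ and $y_1,\dots,y_N\in C$ such that $Y(x)=\sum_vw^p_v(x)y_v$ satisfies $f(x,Y(x))\le f(x,y)+\eta$ for all $x,y\in C$.

The method needs to know neither $p$ nor the points $y_v$.

**Theorem 3.1.** *Under B($\eta$), the points generated by MPSM satisfy*

$$\frac1T\sum_{k<T}\operatorname{Gap}(x^k)\le\eta+\tau+\frac{\sqrt N+\sqrt{2\ln J}}{\sqrt T}+\frac1T\sum_{k<T}\Big(\delta_k+\frac{\xi_k}{\alpha}\Big).$$

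**Proof.** Let $p$ and $Y$ be given by B($\eta$). Then

$$\operatorname{Gap}(x^k)\le\eta-f(x^k,Y(x^k))\le\eta+\delta_k-\ell^k_p+\langle g^k,Z^k_p(x^k)-Y(x^k)\rangle. \tag{3}$$

Apply Lemma 2.3 to the copy $z_{p,v}$ with $y=y_v$, and add over $v$ and $k$. Since $\|g^k\|\le1$ and $\sum_vw^p_v(x^k)^2\le1$, we obtain

$$\sum_{k<T}\langle g^k,Z^k_p(x^k)-Y(x^k)\rangle\le\frac N{2\alpha}+\frac{\alpha T}2+\sum_{k<T}\frac{\xi_k}\alpha=\sqrt{NT}+\sum_{k<T}\frac{\xi_k}\alpha. \tag{4}$$

It remains to show that

$$-\sum_{k<T}\ell^k_p\le T\tau+\sqrt{2T\ln J}. \tag{5}$$

By Step 1, $\sum_q\pi^k_q\ell^k_q\ge-\tau$. This gives (5) when $J=1$.

For $J>1$, put $W_k=\sum_q\exp(-\gamma\sum_{j<k}\ell^j_q)$. As $|\ell^k_q|\le1$, Hoeffding's lemma [8, Lemma A.1] yields

$$\ln\frac{W_{k+1}}{W_k}=\ln\sum_q\pi_q^ke^{-\gamma\ell^k_q}\le\gamma\tau+\frac{\gamma^2}2 .$$

On the other hand, $\ln(W_T/W_0)\ge-\gamma\sum_{k<T}\ell^k_p-\ln J$. These two inequalities and the choice of $\gamma$ give (5). The theorem follows from (3)–(5). □

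The triangle inequality alone already produces suitable weights.

**Proposition 3.2.** *Let $f$ satisfy (2) on $C$, and let $w:C\to\Delta_N$ be continuous. Suppose that $f(x,x')+f(x',x)\le\eta$ whenever $w_v(x)w_v(x')>0$ for some $v$. Then B($\eta$) holds with $J=1$ and $w^1=w$.*

**Proof.** If $w_v$ is not identically zero, choose $x_v$ with $w_v(x_v)>0$ and let $y_v$ minimize $f(x_v,\cdot)$ on $C$. The other $y_v$ are arbitrary. If $w_v(x)>0$ and $y\in C$, then

$$f(x,y_v)\le f(x,x_v)+f(x_v,y)\le f(x,x_v)+f(x_v,x)+f(x,y)\le\eta+f(x,y).$$

The convexity of $f(x,\cdot)$ completes the proof. □

For problems in $\mathcal V_m$, the convexity of the Pareto front allows far fewer copies per weight map. Put

$$\Phi(x)=(\varphi_i(x)-\varphi_i(\bar x))_{i\le m},$$

which lies in $[-1,1]^m$ for $x\in C$. With the points $c^p_v$ of Lemma 2.4, define for $u\in\mathbb R^m$

$$\omega^p(u)=\operatorname*{argmin}_{\omega\in\Delta_N}\Big\{\max_i\Big(\sum_v\omega_vc^p_v-u\Big)_i+\eta\|\omega\|^2\Big\},\qquad w^p=\omega^p\circ\Phi. \tag{6}$$

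**Proposition 3.3.** *Consider a problem in $\mathcal V_m$, $m\ge2$, and let $\eta,\tau\in(0,1]$. Then:*

(i) *the maps (6) are continuous and satisfy B($3\eta$);*

(ii) *once the values at $\bar x$ are known, Step 1 can be carried out with at most $\lceil(2/\tau)^4(N/\eta)^3\rceil^m$ value calls.*

**Proof.** (i) The function minimized in (6) exceeds its minimum by at least $\eta\|\omega-\omega^p(u)\|^2$, and it is $1$-Lipschitz in $u$ for the maximum norm. Adding the resulting inequalities for $u$ and $u'$ gives

$$\|\omega^p(u)-\omega^p(u')\|^2\le\|u-u'\|_\infty/\eta. \tag{7}$$

Choose $p$ as in Lemma 2.4 for the set $\operatorname{conv}\Phi(C)$. Each $c^p_v$ is within distance $\eta$ of a convex combination of points $\Phi(x_j)$. Let $y_v$ be the same combination of the $x_j$. By convexity, $\Phi(y_v)\le c^p_v+\eta\mathbf 1$ componentwise.

Now let $x,y\in C$, and choose $\bar\omega\in\Delta_N$ with $\sum_v\bar\omega_vc^p_v\le\Phi(y)+\eta\mathbf 1$. Using convexity and then (6), we get

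$$\begin{aligned}f(x,Y(x))&\le\max_i\Big(\sum_vw^p_v(x)c^p_v-\Phi(x)\Big)_i+\eta\\&\le\max_i\Big(\sum_v\bar\omega_vc^p_v-\Phi(x)\Big)_i+2\eta\ \le\ f(x,y)+3\eta .\end{aligned}$$

(ii) We have $Z^k=\hat Z\circ\Phi$, where $\hat Z(u)=\sum_{p,v}\pi^k_p\omega^p_v(u)z^k_{p,v}$ is known to the method. By (7) and $\operatorname{diam}C\le1$,

$$\|\hat Z(u)-\hat Z(u')\|\le\theta(\|u-u'\|_\infty),\qquad\theta(a)=\sqrt{Na/\eta}.$$

By Brouwer's theorem there is $u^*\in[-1,1]^m$ with $u^*=\Phi(\hat Z(u^*))$. Then $x^*=\hat Z(u^*)$ is a fixed point of $Z^k$.

Let $a=(\tau/2)^4(\eta/N)^3$. A grid of $\lceil1/a\rceil^m$ points contains some $u$ with $\|u-u^*\|_\infty\le a$. For $x=\hat Z(u)$ we have $\|\Phi(x)-\Phi(x^*)\|_\infty\le\|x-x^*\|\le\theta(a)$. Hence

$$\|x-Z^k(x)\|\le\theta(a)+\theta(\theta(a))\le\tau .$$

Testing a grid point takes one value call. □

**Proof of Theorem 1.1(i).** Let $\varepsilon'=\varepsilon/10$. Run MPSM with the maps (6) and with

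$$\eta=\tau=\varepsilon'/8,\qquad T=\big\lceil144A_m\,\eta^{-(m-1)/2}(\varepsilon')^{-2}\big\rceil,\qquad\delta_k+\xi_k/\alpha\le\varepsilon'/4 .$$

By Proposition 3.3(i) and Theorem 3.1, the mean gap is at most $\varepsilon'$. By Proposition 3.3(ii), the number of value calls is bounded by a power of $1/\varepsilon$ that depends only on $m$. The last assertion is Markov's inequality. □

**Remark 3.4.** With the maps (6), the number $J$ is exponential in a power of $1/\varepsilon$, and so are the memory and the arithmetic. There is a cheaper variant. For the bifunction (1), $f(x,x')+f(x',x)$ is the difference between the largest and the smallest coordinate of $\Phi(x)-\Phi(x')$. Hence Proposition 3.2 applies to the products of hat functions of mesh $\eta/4$ in the $m-1$ variables $\Phi_i-\Phi_m$. This gives $J=1$, $N=O(\varepsilon^{-(m-1)})$ and $T=O(\varepsilon^{-(m+1)})$. Each iteration then needs at most $2^{m-1}$ projections, together with a grid search of polynomial size for fixed $m$.

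## 4 The lower bound

Put $d=m-1$ and number the objectives $0,1,\dots,d$. In the problem below, every approximate solution has a noticeable component along one hidden axis. The oracle can avoid disclosing this axis until the method has travelled along a curve through about $\varepsilon^{-d/2}$ cells. Each cell costs about $\varepsilon^{-2}$ calls.

### 4.1 The problem

Throughout, $h>0$ is small enough in terms of $m$. Set

$$\kappa=\frac1{8m},\quad\varepsilon=\frac{\kappa^2h}{16d},\quad K=\lfloor4^{-d-1}h^{-2}\rfloor,\quad R=25\cdot2^d\sqrt h,\quad M=\frac1{2R}.$$

For $s\in\mathbb R^d$ and $2\le j\le d$, let

$$B_j(s)=s_j-2\kappa-\kappa\cos(Ms_{j-1}),$$

and put

$$\Gamma=\{s\in[0,1]^d:\ |B_j(s)|\le\kappa/4\ \text{ for }2\le j\le d\}.$$

For $d=1$ there are no functions $B_j$, and $\Gamma=[0,1]$.

Let $V$ be a maximal subset of $\Gamma$ whose points are at mutual distances greater than $\sqrt{8h}$. We call its elements *cells*. Every point of $\Gamma$ is within $\sqrt{8h}$ of a cell. By comparing volumes, a ball of radius $4\sqrt h$ contains at most $(2\sqrt2+1)^d\le4^d$ cells.

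The functions will depend only on the first $n_0=d+|V|K+1$ coordinates of $x\in\mathbb R^n$. We write these as

$$s\in\mathbb R^d,\qquad z=(z_{v,k})_{v\in V,\,k\le K},\qquad t\in\mathbb R .$$

Until the final rescaling, $C$ is the ball of radius $2$ centered at the origin. Define $p_v(z)=-\frac1K\sum_kz_{v,k}$ and

$$\begin{aligned}H(s,z)&=\max\Big\{0,\ \max_{v,k}\big(z_{v,k}+2h-\tfrac18\|s-v\|^2\big)\Big\},\\P(s,z)&=\max\Big\{0,\ h(2\kappa-s_1),\ \max_v\big(p_v(z)-\tfrac h8-\tfrac1{64}\|s-v\|^2\big)\Big\},\end{aligned}$$

$$b_0=P-h\sum_{j=2}^dB_j,\qquad b_1=h(s_1-3\kappa),\qquad b_j=hB_j\quad(2\le j\le d).$$

The objectives are

$$\begin{aligned}\varphi_0&=\tfrac12\|s\|^2+(b_0-t-\varepsilon)_+,\\\varphi_1&=\tfrac12\|s\|^2-s_1+H+(b_1-t-\varepsilon)_+,\\\varphi_j&=\tfrac12\|s\|^2-s_j+(b_j-t-\varepsilon)_+\qquad(2\le j\le d).\end{aligned}$$

The functions $H+\frac18\|s\|^2$ and $P+\frac1{64}\|s\|^2$ are convex. The Hessians of $hB_j$ and of $h\sum_jB_j$ have norm at most $h\kappa M^2\le10^{-4}$. Hence each $b_i+\frac14\|s\|^2$ is convex, and so is each $(b_i-t-\varepsilon)_++\frac14\|s\|^2$. It follows that all the $\varphi_i$ are convex.

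Their subgradients at points of $C$ are bounded by a constant $L_m$ that depends only on $m$. Replacing $\varphi_i$ by $\inf_y\{\varphi_i(y)+L_m\|\cdot-y\|\}$ makes it $L_m$-Lipschitz on $\mathbb R^n$, and changes neither its values nor its subdifferentials on $C$. So we may work with the formulas above.

**Lemma 4.1.** *No point of $C$ with $t\le\varepsilon$ is an $\varepsilon$-solution.*

**Proof.** Suppose that $x$ is such a point. By the minimax theorem there is $\lambda=(\lambda_0,\dots,\lambda_d)\in\Delta_m$ with

$$\sum_i\lambda_i\varphi_i(x)\le\min_C\sum_i\lambda_i\varphi_i+\varepsilon .$$

Let $\lambda'=(\lambda_1,\dots,\lambda_d)$. Consider the point with $\bar s=\lambda'$, $\bar t=1$, $\bar z_{v,k}=-2h$ for all cells $v$ with $\|v-\lambda'\|<4\sqrt h$ and all $k$, and all other coordinates zero. It lies in $C$, because $\|\bar z\|^2\le4^dK\cdot4h^2\le1$. At this point $H=0$ and all $b_i\le1$. Thus the minimum above is at most $-\frac12\|\lambda'\|^2$, and at $x$ we have

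$$\tfrac12\|s-\lambda'\|^2+\lambda_1H+\sum_i\lambda_i(b_i-2\varepsilon)_+\le\varepsilon. \tag{8}$$

In particular, $\|s-\lambda'\|\le\sqrt{2\varepsilon}\le\kappa/2$. With $\sigma=\kappa/(4d)$, inequality (8) also gives

$$\lambda_i\ge\kappa/2\quad\Longrightarrow\quad b_i\le4\varepsilon/\kappa=\sigma h. \tag{9}$$

Let $1\le j\le d$. If $s_j\ge\kappa$, then (9) applies to $j$. If $s_j<\kappa$, then $b_j<0$. In both cases $b_j\le\sigma h$, and so $s_j\le3\kappa+\sigma$. Hence $\lambda_j\le4\kappa$ for all $j\ge1$, and $\lambda_0\ge1/2$. By (9), $b_0\le\sigma h$ as well.

Since $0\le P=b_0+\sum_{j\ge2}b_j$, we conclude that

$$P\le d\sigma h=\kappa h/4,\qquad|B_j(s)|\le d\sigma=\kappa/4\quad(2\le j\le d). \tag{10}$$

The first inequality forces $s_1\ge\kappa$, and the second gives $s_j\ge0$ for $j\ge2$. Therefore $s\in\Gamma$ and $\lambda_1\ge\kappa/2$. By (8), $H\le2\varepsilon/\kappa\le h/2$.

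Take a cell $v$ with $\|s-v\|^2\le8h$. Then $z_{v,k}+h\le H\le h/2$ for all $k$, so $p_v(z)\ge h/2$. It follows that $P\ge h/2-h/8-h/8=h/4$, which contradicts (10). □

The next lemma says that $\Gamma$ cannot be crossed quickly. Put $\Lambda=\kappa M/(8\pi)$. We may assume that $\Lambda\ge2$. A *chain* is a finite sequence in $\Gamma$ whose consecutive terms are at distance at most $R$.

**Lemma 4.2.** *Let $1\le j\le d$. A chain whose endpoints differ by at least $\kappa/2$ in the $j$-th coordinate contains at least $\Lambda^{d-j+1}$ distinct points.*

**Proof.** We use downward induction on $j$. After reversing the chain if necessary, the $j$-th coordinate is larger at its end than at its start. Between these two values lie at least $\kappa M/(4\pi)-2\ge\Lambda$ of the disjoint intervals $[2l\pi/M,(2l+1)\pi/M]$, $l\in\mathbb Z$.

Let $[a,b]$ be one of them, so that $b-a=2\pi R$. Consider the first term with $s_j\ge b-R$, and the last earlier term with $s_j\le a+R$. Along the subchain joining them, $s_j$ stays in $[a,b]$. Subchains belonging to different intervals are therefore disjoint, which settles the case $j=d$.

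Let $j<d$. Since $MR=1/2$, the value of $\cos(Ms_j)$ is at least $1/2$ at the start of the subchain and at most $-1/2$ at its end. As $|B_{j+1}|\le\kappa/4$ on $\Gamma$, the endpoints differ by at least $\kappa/2$ in coordinate $j+1$. By the induction hypothesis, each subchain contains at least $\Lambda^{d-j}$ distinct points. □

### 4.2 The oracle

At $x\in C$, the oracle returns the vector $G(x)$ given by the first applicable rule below. Ties are broken in a fixed order.

**Rule 1.** If $b_i\le t+\varepsilon$ for some $i\ne1$, return the gradient of $\frac12\|s\|^2-s_i$, where $s_0$ is read as $0$.

**Rule 2.** If $b_1\le t+\varepsilon$, choose a piece that attains the maximum defining $H$, taking the piece $0$ when $H=0$. Return the gradient of $\frac12\|s\|^2-s_1$ plus this piece.

**Rule 3.** Return the element of least norm of $\partial\varphi_0(x)$.

Under Rules 1 and 2, we differentiate a convex minorant of an objective that touches it at $x$. Hence $G(x)\in\partial_2f(x,x)$ in all cases.

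In a sequence of subgradient calls, a call *uncovers* the pair $(v,k)$ if it is the first one at which Rule 2 chooses the piece $(v,k)$. A point is *regular* at a given moment if $|t|\le\varepsilon$ and $|z_{v,k}|\le\varepsilon$ for all pairs not yet uncovered. Set

$$T_0=\Lambda^d\,(hK/32)^2 .$$

Since $\Lambda$ is of order $h^{-1/2}$ and $K$ is of order $h^{-2}$, we have $T_0\ge c\,\varepsilon^{-(m+3)/2}$ with $c>0$ depending only on $m$.

**Lemma 4.3.** *In a sequence of at most $T_0$ subgradient calls, each made at a point that is regular at that moment, Rule 3 is never used.*

**Proof.** Let $k_v$ be the current number of uncovered pairs of the cell $v$. Call $v$ *heavy* if $k_v>(hK/32)^2$. We first show two facts about a call at a regular point.

(a) *If the call uncovers $(v,k)$, then $\|s-v\|\le5\sqrt h$.* Indeed, the piece $(v,k)$ is positive at the query point, and $z_{v,k}\le\varepsilon\le h$.

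(b) *If Rule 1 does not apply, then either $s_1<2\kappa$, or some cell that is already heavy lies within $20\cdot2^d\sqrt h$ of $s$.* Indeed, $b_i>t+\varepsilon\ge0$ for all $i\ne1$, so $P=\sum_{i\ne1}b_i>0$. If $s_1\ge2\kappa$, there is therefore a cell $v$ with

$$p_v(z)>\frac h8+\frac{\|s-v\|^2}{64}.$$

Regularity and $\|z\|\le2$ give $p_v(z)\le\varepsilon+2\sqrt{k_v}/K$. As $\varepsilon\le h/16$, the cell $v$ is heavy. Moreover $p_v(z)\le2/\sqrt K$, whence $\|s-v\|^2\le128/\sqrt K\le400\cdot4^dh$. This proves (b).

Suppose now that Rule 3 is used at some call. There $b_1>0$, that is, $s_1>3\kappa$. By (b) there is a heavy cell $v$ with $v_1>3\kappa-R$.

Consider the call that uncovered the first pair of $v$. By (a) and (b), either $v_1<2\kappa+R$, or $v$ is within distance $R$ of a cell $v'$ that was heavy before that call. In the second case we repeat the argument with $v'$. The calls considered move strictly backwards in time, so the process ends.

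We obtain a chain of heavy cells whose endpoints differ by at least $\kappa-2R\ge\kappa/2$ in the first coordinate. By Lemma 4.2 there are at least $\Lambda^d$ heavy cells. So more than $T_0$ pairs have been uncovered. This is impossible, because each call uncovers at most one pair. □

### 4.3 Proof of Theorem 1.1(ii)

Let $U$ be a uniformly distributed orthogonal map of $\mathbb R^n$. We give the method the objectives $\varphi_i\circ U$ and the oracle $x\mapsto U^\top G(Ux)$. Suppose that it makes at most $T_0$ subgradient calls. Count its output as one more value call, increasing $Q$ by one. Adding idle value calls if necessary, we may assume that it makes exactly $Q$ calls. Fix its random seed, denote its query points by $x^1,\dots,x^Q$, and put $u^q=Ux^q$.

Let $F_0$ be the span of the $s$-axes. Let $F_q$ be the span of $F_{q-1}$, of $u^q$ and, if call $q$ is a subgradient call, of $G(u^q)$. Let $\mathcal F_q$ be the $\sigma$-field generated by $U^\top|_{F_0}$, by $u^1,\dots,u^q$ and by the first $q$ answers. It determines $F_q$, the restriction $U^\top|_{F_q}$, and the next query $x^{q+1}$.

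The answer to a value call is a function of $u^q$. So each new piece of information is the image, under $U$ or $U^\top$, of a vector determined by the earlier information. By induction and the invariance of Haar measure, conditionally on $\mathcal F_q$ the map $U$ is uniform among the orthogonal maps with the given restriction $U^\top|_{F_q}$.

Let $\nu_q$ be the normalized component of $u^q$ orthogonal to $F_{q-1}$, with $\nu_q=0$ if $u^q\in F_{q-1}$. The nonzero $\nu_q$ are orthonormal. Conditionally on $\mathcal F_{q-1}$, the vector $\nu_q$ is either zero or uniform on the unit sphere of $F_{q-1}^\perp$, and this subspace has dimension at least $n-d-2Q$.

Let $\Pi$ be the projection onto the first $n_0$ coordinates, and put $\vartheta^2=\sum_q\|\Pi\nu_q\|^2$. Then

$$\mathbb E\,\vartheta^2\le\frac{Qn_0}{n-d-2Q}.$$

Take $n\ge d+2Q+160\,Qn_0/\varepsilon^2$. By Markov's inequality, $\vartheta\le\varepsilon/4$ with probability at least $9/10$.

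On this event we show, by induction on $q$, that $u^q$ is regular at the moment of call $q$ and that Rule 3 is not used. A vector returned by Rule 1 or Rule 2 lies in the span of the $s$-axes and the axes of the uncovered pairs. So the induction hypothesis gives

$$u^q=a+\nu,$$

where $a$ lies in the span of the $s$-axes and the axes of the pairs uncovered before call $q$, and $\nu\in\operatorname{span}\{\nu_1,\dots,\nu_q\}$. By the Cauchy–Schwarz inequality, $\|\Pi\nu\|\le\vartheta\|\nu\|$. Since $\Pi a=a$,

$$(1-\vartheta^2)\|\nu\|^2\le\|\nu-\Pi\nu\|^2=\|u^q-\Pi u^q\|^2\le4 .$$

Thus $\|\Pi\nu\|\le4\vartheta\le\varepsilon$, and $u^q$ is regular. By Lemma 4.3, Rule 3 is not used at call $q$. This completes the induction.

By Lemma 4.1, on the same event no $x^q$ is an $\varepsilon$-solution. Averaging over the seed, we find a fixed $U$ for which this happens with probability at least $9/10$.

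Finally, replace each objective $\psi$ by $x\mapsto\psi(4x)/(4L_m)$ and $C$ by $C/4$. The resulting problem belongs to $\mathcal V_m$, and its gaps are divided by $4L_m$. Every sufficiently small accuracy arises in this way from some $h$, and the theorem follows. □

**Corollary 4.4.** *Consider all problems $EP(f,C)$, in all dimensions, such that $\operatorname{diam}C\le1$, each $f(x,\cdot)$ is convex and $1$-Lipschitz, and (2) holds. There is no exponent $a$ for which some method finds an $\varepsilon$-solution of every such problem, for every oracle and with probability at least $1/2$, using $O(\varepsilon^{-a})$ evaluations of $f$ and diagonal subgradients at feasible points.*

**Proof.** This class contains every $\mathcal V_m$, and an evaluation of (1) amounts to two value calls. Apply Theorem 1.1(ii) with $m\ge2$ and $m>2a-3$. □

## 5 Concluding remarks

Under the triangle inequality, every $\varepsilon$-minimizer $x$ of the single convex function $f(\bar x,\cdot)$ on $C$ is an $\varepsilon$-solution, because $f(x,y)\ge f(\bar x,y)-f(\bar x,x)$. So $O(\varepsilon^{-2})$ subgradients taken *off* the diagonal solve every problem in Corollary 4.4. The growth of the exponent in Theorem 1.1 is entirely the price of using arbitrary diagonal subgradients.

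The oracle of Section 4 always returns a subgradient of a single objective, and the proof is unchanged if it also says which one. The lower bound applies, in particular, to methods that make no value calls, such as IPSM.

Three questions remain open. We do not know whether a dimension-independent polynomial bound holds for fixed $m$ when value calls are forbidden. We do not know whether the optimal number of subgradient calls is compatible with polynomial arithmetic; Remark 3.4 achieves this only with exponent $m+1$. Finally, Theorem 1.1(i) guarantees that most of the generated points are $\varepsilon$-solutions, but it does not say how to single one out deterministically at the same cost.

## REFERENCES

[1] J.Y. Bello Cruz, *A subgradient method for vector optimization problems*. SIAM Journal on Optimization, **23** (2013), 2169–2182.

[2] M. Bianchi, G. Kassay and R. Pini, *Existence of equilibria via Ekeland's principle*. Journal of Mathematical Analysis and Applications, **305** (2005), 502–512.

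[3] A. Blum and Y. Mansour, *From external to internal regret*. Journal of Machine Learning Research, **8** (2007), 1307–1324.

[4] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*. Math. Student, **63** (1994), 123–145.

[5] E.M. Bronshtein, *ε-entropy of convex sets and functions*. Siberian Mathematical Journal, **17** (1976), 393–398.

[6] E.M. Bronshtein and L.D. Ivanov, *The approximation of convex sets by polyhedra*. Siberian Mathematical Journal, **16** (1975), 852–853.

[7] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*. Mathematical Programming, **184** (2020), 71–120.

[8] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press (2006).

[9] P.M. Duc and X.T. Le, *A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot-Nash model*. RAIRO Operations Research, **55** (2021), S1395–S1410.

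[10] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng, *Full swap regret and discretized calibration*. Algorithmic Learning Theory (2025), arXiv:2502.09332.

[11] J. Fliege and B.F. Svaiter, *Steepest descent methods for multicriteria optimization*. Mathematical Methods of Operations Research, **51** (2000), 479–494.

[12] G.J. Gordon, A. Greenwald and C. Marks, *No-regret learning in convex games*. International Conference on Machine Learning (2008), 360–367.

[13] M. Gürbüzbalaban and M.L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*. Nonlinear Analysis, **75** (2012), 1282–1289.

[14] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*. Journal of Complexity, **5** (1989), 379–416.

[15] N.M. Khoa and T.V. Thang, *Approximate projection algorithms for solving equilibrium and multivalued variational inequality problems in Hilbert space*. Bulletin of the Korean Mathematical Society, **59** (2022), 1019–1044.

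[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[17] P.R. Sampaio, *Complexity bounds for smooth multiobjective optimization*. arXiv:2509.13550 (2025).

[18] P. Santos and S. Scheimberg, *An inexact subgradient algorithm for Equilibrium Problems*. Computational & Applied Mathematics, **30** (2011), 91–107.

[19] H. Tanabe, E.H. Fukuda and N. Yamashita, *New merit functions for multiobjective optimization and their properties*. Optimization, **73** (2024), 3821–3858.

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*. Advances in Neural Information Processing Systems, **29** (2016).
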